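# On the Oracle Complexity of Non-Smooth and Min-Max Empirical Risk Minimization with Smoothness in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation-based methods for empirical risk minimization (ERM), such as the PPI-GD method of Lee, Lu, and Makur, exploit Hölder smoothness of order $\ell$ in $d$-dimensional data by estimating the full gradient from a grid. Their oracle complexity is a product of an iteration count and a grid size, and both grow as the accuracy $\varepsilon$ shrinks. We determine how far this product can be improved for non-smooth convex losses and for convex-concave losses. With many samples and many parameters, the optimal deterministic complexity is $\Theta(\varepsilon^{-\max\{2,d/\ell\}})$ for Lipschitz convex losses and $\Theta(\varepsilon^{-\max\{1,d/\ell\}})$ for smooth convex-concave losses, the latter up to a squared logarithm when $\ell=d$. We also give the dependence on the sample size $n$. Without any smoothness in the data, our method minimizes an average of $n$ Lipschitz convex functions with an optimal $O(n/\varepsilon+1/\varepsilon^2)$ deterministic subgradient calls, improving the classical $O(n/\varepsilon^2)$. The method extends to monotone operators, and we show that its gains are impossible if only the averaged operator is monotone.

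## I. Introduction

The oracle complexity of a first-order method is the number of gradient queries it needs to reach accuracy $\varepsilon$ [4]. For an ERM objective $F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta)$, the usual deterministic bounds multiply the number of iterations by the cost $n$ of one full gradient.

Jadbabaie, Makur, and Shah [2] observed that the second factor can be reduced when $\nabla_\theta f$ is smooth in the data. Lee, Lu, and Makur [1] developed this idea into piecewise polynomial interpolation-based gradient descent (PPI-GD). For smooth and strongly convex losses with $p$ parameters, PPI-GD uses $\tilde O((p/\varepsilon)^{d/(2\ell)})$ queries. In that setting the number of iterations is logarithmic in $1/\varepsilon$, so visiting a fine grid at every iteration does not affect the exponent. For non-smooth losses and general convex-concave losses, the number of iterations is polynomial in $1/\varepsilon$. The same gradient estimator then gives complexities of order $\varepsilon^{-2-d/\ell}$ and $\varepsilon^{-1-d/\ell}$, respectively.

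In this paper, we show that the two exponents need not be added: the optimal exponent is their maximum. In particular, when $\ell>d$, a problem with arbitrarily many samples has the same complexity in $\varepsilon$ as a problem with one sample.

### A. Main Contributions

1. We present a deterministic method, *balanced incremental extragradient* (BI-EG, Algorithm 1). It processes one training point at a time and keeps its iterates nearly uncorrelated with smooth functions of the data.
2. We bound its oracle complexity for every training set (Theorem 4) and prove a lower bound for all deterministic algorithms in high parameter dimension (Theorem 5). The bounds match up to constants if $\ell\ne d$, and up to a squared logarithm if $\ell=d$.
3. We show that the deterministic subgradient complexity of Lipschitz convex finite sums is $\Theta(n/\varepsilon+1/\varepsilon^2)$ (Corollary 6). The upper bound is the new part.
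4. We prove a larger lower bound when only the averaged operator is monotone (Theorem 7). This limits every approach to variational inequalities that relies only on accurate estimates of the average.

**Table I.** Dependence of the oracle complexity on $n$ and $\varepsilon$. The third row uses the estimator of [1] inside the methods of the first row. In the last row, the entries with smoothness in the data are for large $n$.

| Method | Lipschitz convex | Lipschitz convex, smooth in data | Smooth convex-concave, smooth in data |
|---|---|---|---|
| Full batch [4], [6] | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-1}$ |
| Random sampling [7] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Interpolated gradients | – | $\varepsilon^{-2-d/\ell}$ | $\varepsilon^{-1-d/\ell}$ |
| BI-EG (optimal deterministic) | $n\varepsilon^{-1}+\varepsilon^{-2}$ | $\varepsilon^{-\max\{2,d/\ell\}}$ | $\varepsilon^{-\max\{1,d/\ell\}}$ for $\ell\neq d$ |

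### B. Related Literature

Interpolation-based gradient descent was introduced in [2], accelerated in [3], and extended to larger data dimension and non-convex losses in [1]. These methods estimate the full gradient at every iteration. Randomized methods that use smoothness in the data to build control variates appear in [9], [10]. For smooth convex minimization with a gradient oracle of tunable accuracy, [11] shows that optimization can cost as little as one accurate gradient, provided that accuracy is sufficiently expensive.

The closest work on finite sums is that of Woodworth and Srebro [5]. For Lipschitz convex components, they prove a deterministic lower bound of $\Omega(n/\varepsilon)$ and attain it using *proximal* oracles. With subgradients alone, the best deterministic bound known to us is $O(n/\varepsilon^2)$, attained by the full and the cyclic subgradient methods [4], [8]. Corollary 6 shows that proximal oracles give deterministic algorithms no worst-case advantage once $n\gtrsim1/\varepsilon$. For finite sums of Lipschitz operators, randomized variance reduction attains $O(n+\sqrt n/\varepsilon)$ [12], [13].

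Several ingredients of our analysis are known. BI-EG builds on dual extrapolation [16] and optimistic online learning [17]. It uses the same sample in both extragradient steps, as in [18], and it centers the samples as in [19]. Orderings with balanced gradient sums are studied in [14], [15], and the compression of a measure to a positive quadrature goes back to Tchakaloff [20]. Our lower bounds combine the round-based adversary of [5], [21] with Bakhvalov's fooling functions [22] and with hard instances in the style of [4], [5], [23]. The operator in Theorem 7 is a bounded non-linear relative of the shift operators used in [24]. The main new ingredients are the potential function in Proposition 2 and the multiscale schedule in Proposition 3.

### C. Outline

Section II describes the model, and Section III states the algorithm and the results. Section IV proves the error bounds, Section V proves the complexity bounds, and Section VI lists the remaining gaps.

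## II. Formal Model and Setup

### A. Notation

We write $[k]=\{1,\dots,k\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean and Frobenius norms. The data space is $\mathcal X=[0,1]^d$. As in [1], $\mathcal H(\ell,L_h)$ is the class of $\ell$ times differentiable functions on $\mathcal X$ whose partial derivatives of order $\ell-1$ are $L_h$-Lipschitz in the $\ell_1$-norm. The constants $C$ and $C_0$, and those hidden by Landau notation, depend only on $d$ and $\ell$.

### B. Problem Statement

The algorithm is given training data $x^{(1)},\dots,x^{(n)}\in\mathcal X$ and a closed convex set $\Theta\subset\mathbb R^p$. We assume that $0\in\Theta$ and that $\|\theta\|\le D$ on $\Theta$. Let $\Pi$ be the Euclidean projection onto $\Theta$. One oracle call returns a vector $V(x;\theta)\in\mathbb R^p$ at any chosen $(x,\theta)\in\mathcal X\times\Theta$. We consider two types of problem.

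- *Min-max ERM.* Here $\Theta=\Theta_1\times\Theta_2$ and $V=(V_1,V_2)$, where $V_1$ is a subgradient of $f(x;\cdot,\theta_2)$ and $V_2$ is a subgradient of $-f(x;\theta_1,\cdot)$. We set $\Delta(x;\theta,u)=f(x;\theta_1,u_2)-f(x;u_1,\theta_2)$. *Convex ERM* is the case with no second block.
- *Variational inequalities.* Here $V$ is a general operator, and we set $\Delta(x;\theta,u)=\langle V(x;u),\theta-u\rangle$.

The goal is to find $\theta\in\Theta$ such that
$$\operatorname{err}(\theta)\triangleq\sup_{u\in\Theta}\frac1n\sum_{i=1}^n\Delta(x^{(i)};\theta,u)\le\varepsilon .$$
This error is $F(\theta)-\min_\Theta F$ for convex ERM and the duality gap for min-max ERM. We write $\bar V=\frac1n\sum_iV(x^{(i)};\cdot)$.

### C. Assumptions

1. *(Regularity in parameters)* There are $L,G\ge0$ such that $\|V(x;\theta)-V(x;\theta')\|\le L\|\theta-\theta'\|+G$ for all $x,\theta,\theta'$.
2. *(Hölder smoothness in data)* There is $L_h>0$ such that, for each $\theta$, every coordinate of $V(\cdot;\theta)$ belongs to $\mathcal H(\ell,L_h)$.
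3. *(Convexity of each sample)* For every $x$, the loss $f(x;\cdot)$ is convex-concave. For variational inequalities, $V(x;\cdot)$ is monotone.

Assumption 2 is that of [1], and so is Assumption 1 when $G=0$. Assumption 3 replaces strong convexity. Our bounds are expressed through
$$K=\frac{LD^2+GD}{\varepsilon},\qquad P=\frac{\sqrt p\,L_hD}{\varepsilon},$$
and we assume $K\geq1$ throughout. A grid of order $1+P^{d/\ell}$ points determines $\bar V(\theta)$ to accuracy $\varepsilon/D$.

**Example problems.** An infinitely differentiable convex-concave loss on a compact domain satisfies Assumptions 1–3 with $G=0$ and any $\ell$. A smooth convex loss plus a non-smooth Lipschitz convex penalty satisfies them with $G>0$. The hinge and absolute losses satisfy Assumptions 1 and 3 with $L=0$, which is all that Corollary 6 needs.

## III. Main Results and Discussion

### A. Algorithm

A *schedule* is a sequence $(x_t,a_t,w_t)_{t\in[Q]}$ of training points $x_t$, positive weights $a_t$ that sum to one, and feature vectors $w_t$ in a Euclidean space. We require the partial sums $s_t=w_1+\dots+w_t$ to satisfy
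$$\|s_t\|\le1\quad\text{for all }t,\qquad s_0=s_Q=0 .$$

**Algorithm 1 (BI-EG).** The inputs are a schedule and a number $\lambda>0$.

1. Query $V(x_t;0)$ for all $t$, and set $o_t=\sum_ja_jV(x_j;0)-V(x_t;0)$.
2. Initialize the vector $B_0=0$ and the matrix $W_0=0$.
3. For $t=1,\dots,Q$, compute
$$\begin{aligned}
y_t&=\Pi\left(-\frac{B_{t-1}+\lambda W_{t-1}s_{t-1}}{\lambda(2-\|s_{t-1}\|^2)}\right), & h_t&=a_t\bigl(V(x_t;y_t)+o_t\bigr),\\
z_t&=\Pi\left(-\frac{B_{t-1}+h_t+\lambda W_{t-1}s_{t}}{\lambda(2-\langle s_{t-1},s_t\rangle)}\right), & b_t&=a_t\bigl(V(x_t;z_t)+o_t\bigr),\\
B_t&=B_{t-1}+b_t, & W_t&=W_{t-1}+z_tw_t^{\mathsf T}.
\end{aligned}$$
4. Return $\bar z=\sum_ta_tz_t$.

The algorithm makes at most $3Q$ oracle calls.

To see the purpose of $W_t$, consider convex ERM. Any low-regret method makes $\sum_ta_t[f(x_t;z_t)-f(x_t;u)]$ small. However, different samples see different iterates. Replacing each $z_t$ by $\bar z$ costs the covariance between the iterates and the subgradients $V(x_t;\bar z)$. These subgradients are unknown during the run, but they form a smooth function of $x_t$. The matrix $W_Q$ records the covariance of the iterates with features that represent all such functions, and the algorithm keeps it small.

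### B. Error Bounds

Let $\mathcal N$ be the class of maps $\nu:\mathcal X\to\mathbb R^p$ with coordinates in $\mathcal H(\ell,2L_h)$. If Assumption 2 is dropped, let $\mathcal N$ contain all maps. Put $\bar\nu=\sum_ta_t\nu(x_t)$. We measure a schedule in two ways.

- It has *bias* at most $\delta_0$ if $\|\bar\nu-\frac1n\sum_i\nu(x^{(i)})\|\le\delta_0$ for every $\nu\in\mathcal N$.
- It has *imbalance* at most $\delta_1$ if, for every $\nu\in\mathcal N$ with $\sup_x\|\nu(x)\|\le2(LD+G)$, there is a matrix $U$ such that
$$\|U\|_F\le\delta_1,\qquad a_t\bigl(\nu(x_t)-\bar\nu\bigr)=Uw_t\quad\text{for all }t. \tag{1}$$

**Theorem 1 (Error bound).** *Suppose Assumptions 1–3 hold, or that Assumptions 1 and 3 hold and $\mathcal N$ contains all maps. If the schedule has bias at most $\delta_0$ and imbalance at most $\delta_1$, and $\sqrt2La_t\le\lambda$ for all $t$, then*
$$\operatorname{err}(\bar z)\le\lambda D^2+\frac{G^2}{\lambda}\sum_ta_t^2+\frac{\delta_1^2}{2\lambda}+2D\delta_0 .$$

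The key step is the following regret bound. It has the usual right-hand side, but it also controls $W_Q$.

**Proposition 2.** *If Assumption 1 holds and $\sqrt2La_t\le\lambda$ for all $t$, then for every $u\in\Theta$,*
$$\sum_t\langle b_t,z_t-u\rangle+\frac\lambda2\|W_Q\|_F^2\le\lambda\|u\|^2+\frac{G^2}\lambda\sum_ta_t^2 .$$

We also need short schedules with small bias and imbalance. Define
$$\Lambda=\max_{1\le k\le K}k\min\{n,(P/k)^{d/\ell}\}
=\begin{cases}K\min\{n,(P/K)^{d/\ell}\},&\ell\ge d,\\ \min\{nK,\ n^{1-\ell/d}P,\ P^{d/\ell}\},&\ell<d,\end{cases}$$
where $k$ is real. Let $\chi=1$ if $\ell\ne d$, and let $\chi=\log^2(2K)$ if $\ell=d$.

**Proposition 3.** *Every training set admits a schedule of length $O(K+\chi\Lambda)$ whose bias and imbalance are at most $\varepsilon/(8D)$. It can be computed without oracle calls.*

These three statements are proved in Section IV.

### C. Oracle Complexity

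**Theorem 4 (Upper bound).** *Under Assumptions 1–3, for every training set, BI-EG with a suitable schedule and $\lambda$ reaches error at most $\varepsilon$ using*
$$O\bigl(K+(GD/\varepsilon)^2+\chi\Lambda\bigr)$$
*oracle calls.*

Our lower bounds use the hypercube $\Theta=[-c,c]^p$ with $D=c\sqrt p$, which is also the normalization in [1]. They allow queries anywhere in $\mathcal X$, although BI-EG only queries training points.

**Theorem 5 (Lower bound).** *Let $\Gamma=K+(GD/\varepsilon)^2+\Lambda$, and suppose that $K\ge2^{14}$ and $p\ge8\Gamma^2$. There is a training set of size $n$ on which every deterministic algorithm needs $\Omega(\Gamma)$ calls to guarantee error at most $\varepsilon$ under Assumptions 1–3. If $L=0$, this holds for convex ERM. If $G=0$, it holds for min-max ERM with losses that are affine in each block.*

For $\ell>d$ and $G=0$, the optimal complexity is therefore
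$$\Theta\left(\frac{LD^2}{\varepsilon}\,\min\left\{n,\ 1+\Bigl(\frac{L_h}{cL}\Bigr)^{d/\ell}\right\}\right).$$
The second factor plays the role of the grid size in PPI-GD, but it is bounded independently of $n$, $p$, and $\varepsilon$.

Table I follows by fixing $L$, $G$, $D$, and $\sqrt pL_h$, and taking $n\ge P^{d/\ell}$. The single-sample exponent is attained exactly when $\ell\ge d/2$ for Lipschitz convex losses, and exactly when $\ell\ge d$ for smooth convex-concave losses.

The next result needs no smoothness in the data.

**Corollary 6 (Lipschitz finite sums).** *Let $f_1,\dots,f_n$ be convex on $\Theta$, and suppose the oracle returns subgradients of norm at most $G/2$. With $T$ cyclic passes, BI-EG attains*
$$F(\bar z)-\min_\Theta F\le2GD\left(\frac1{\sqrt{nT}}+\frac1T\right).$$
*For large $GD/\varepsilon$ and sufficiently large $p$, the deterministic subgradient complexity is $\Theta\bigl(nGD/\varepsilon+(GD/\varepsilon)^2\bigr)$.*

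Finally, we explain why better estimates of $\bar V$ cannot by themselves give Theorem 4. A method that relies only on the accuracy of such estimates remains correct when $\bar V$ is monotone and the individual operators are not. That problem is strictly harder.

**Theorem 7 (Monotonicity on average).** *Consider variational inequalities that satisfy Assumptions 1 and 2 and have monotone $\bar V$. Let*
$$K'=\frac{LD^2}{\varepsilon}+\Bigl(\frac{GD}{\varepsilon}\Bigr)^2,\qquad\Lambda'=\max_{1\le k\le K'}k\min\{n,(P/\sqrt k)^{d/\ell}\}.$$
*If $K\ge2^{14}$ and $p\ge8(K'+\Lambda')^2$, then on the training set of Theorem 5, every deterministic algorithm needs $\Omega(\Lambda')$ calls to guarantee error at most $\varepsilon$.*

For $G=0$, $\ell>d$, and large $n$, this lower bound has order $\varepsilon^{-1-d/(2\ell)}$, whereas Theorem 4 gives $\varepsilon^{-1}$. For $L=0$ and large $L_h$, it has order $n/\varepsilon^2$. The results of this subsection are proved in Section V.

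## IV. Proofs of Error Bounds

We begin with the regret bound.

*Proof of Proposition 2.* Consider the potential
$$\Psi_t(u)=\lambda\|u\|^2+\sum_{j\le t}\langle b_j,u-z_j\rangle-\frac\lambda2\bigl\|W_t-us_t^{\mathsf T}\bigr\|_F^2 .$$
Its gradient is $2\lambda u+B_t+\lambda(W_t-us_t^{\mathsf T})s_t$, and its Hessian is $\lambda(2-\|s_t\|^2)I$. Hence $\Psi_t$ is $\lambda$-strongly convex, and $y_t$ minimizes $\Psi_{t-1}$ over $\Theta$.

The identity $W_t-z_ts_t^{\mathsf T}=W_{t-1}-z_ts_{t-1}^{\mathsf T}$ gives $\Psi_t(z_t)=\Psi_{t-1}(z_t)$ and
$$\nabla\Psi_t(z_t)=\Bigl[\lambda(2-\langle s_{t-1},s_t\rangle)z_t+B_{t-1}+h_t+\lambda W_{t-1}s_t\Bigr]+b_t-h_t .$$
By the projection that defines $z_t$, the bracketed vector has non-negative inner product with $u-z_t$ for every $u\in\Theta$. Therefore,
$$\begin{aligned}
\Psi_t(u)&\overset{(a)}\ge\Psi_{t-1}(z_t)+\langle b_t-h_t,u-z_t\rangle+\frac\lambda2\|u-z_t\|^2\\
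&\overset{(b)}\ge\min_\Theta\Psi_{t-1}+\frac\lambda2\|z_t-y_t\|^2-\frac{\|b_t-h_t\|^2}{2\lambda}\\
&\overset{(c)}\ge\min_\Theta\Psi_{t-1}-\frac{a_t^2G^2}{\lambda},
\end{aligned}$$
where (a) uses the strong convexity of $\Psi_t$, (b) uses the strong convexity of $\Psi_{t-1}$ and Young's inequality, and (c) uses $\|b_t-h_t\|^2\le2a_t^2(L^2\|z_t-y_t\|^2+G^2)$ and $2a_t^2L^2\le\lambda^2$.

Since $\min_\Theta\Psi_0=0$, induction gives $\Psi_Q(u)\ge-(G^2/\lambda)\sum_ta_t^2$. This is the claim, because $s_Q=0$. ∎

Next, we convert regret into error.

*Proof of Theorem 1.* By Assumption 3, the function $\Delta(x;\cdot,u)$ is convex, vanishes at $u$, and satisfies
$$\Delta(x;\theta,u)\le\langle V(x;\theta),\theta-u\rangle. \tag{2}$$
It has the subgradient $\Delta'(x;\theta,u)=\bigl(V_1(x;\theta_1,u_2),V_2(x;u_1,\theta_2)\bigr)$ for min-max ERM, and $\Delta'(x;\theta,u)=V(x;u)$ for variational inequalities.

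Fix $u\in\Theta$, and set $\nu(x)=\Delta'(x;\bar z,u)-V(x;0)$. Then $\nu\in\mathcal N$, and Assumption 1 gives $\|\nu(x)\|\le\sqrt2(LD+G)$. Let $U$ be as in (1). We have
$$\begin{aligned}
\sum_ta_t\Delta(x_t;\bar z,u)&\overset{(a)}\le\sum_ta_t\langle V(x_t;z_t),z_t-u\rangle-\sum_ta_t\langle\Delta'(x_t;\bar z,u),z_t-\bar z\rangle\\
&\overset{(b)}=\sum_t\langle b_t,z_t-u\rangle-\sum_ta_t\langle\nu(x_t),z_t-\bar z\rangle\\
&\overset{(c)}=\sum_t\langle b_t,z_t-u\rangle-\langle U,W_Q\rangle_F\\
&\overset{(d)}\le\lambda D^2+\frac{G^2}\lambda\sum_ta_t^2+\frac{\delta_1^2}{2\lambda}.
\end{aligned}$$
Here (a) follows from convexity and (2). Step (b) uses $\sum_ta_to_t=0$ and $\sum_ta_t(z_t-\bar z)=0$. Step (c) rewrites the last sum as $\sum_ta_t\langle\nu(x_t)-\bar\nu,z_t\rangle$ and applies (1). Step (d) follows from Young's inequality and Proposition 2.

It remains to pass from the schedule to the training set. We have
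$$\Delta(x;\bar z,u)=\int_0^1\bigl\langle\Delta'(x;u+\zeta(\bar z-u),u),\ \bar z-u\bigr\rangle\,d\zeta .$$
For each $\zeta$, the first vector belongs to $\mathcal N$ as a function of $x$, and $\|\bar z-u\|\le2D$. Thus the two averages of $\Delta(\cdot;\bar z,u)$ differ by at most $2D\delta_0$. Taking the supremum over $u$ completes the proof. ∎

Finally, we construct the schedule by repeatedly halving a quadrature rule.

*Proof of Proposition 3.* Put $\beta=d/\ell$, $\delta=\varepsilon/(8D)$, and $J=\lceil\log_2(32K)\rceil$.

*Step 1: Weights for the scales.* Let $\Lambda(k)=k\min\{n,(P/k)^\beta\}$, and let the real number $j_*\in[0,J]$ maximize $\Lambda(2^j)$. Since $\Lambda(k)/k$ is non-increasing and $2^J\le64K$, we have $\Lambda(2^{j_*})\le64\Lambda$. The function $j\mapsto\log_2\Lambda(2^j)$ is concave and piecewise linear, with slopes $1$ and $1-\beta$. Hence, with $\gamma=\min\{1,|1-\beta|\}$,
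$$\Lambda(2^j)\le64\Lambda\,2^{-\gamma|j-j_*|}\qquad(0\le j\le J). \tag{3}$$
Let $\eta=\gamma/(1+\beta)$ and $Z=\sum_{j=0}^{J-1}2^{-\eta|j-j_*|}$. Define
$$\omega_j=\frac{2^{-\eta|j-j_*|}}{2Z}\quad(0\le j<J),\qquad\omega_J=\frac12 .$$
These weights sum to one. Since $\eta\le1$, the sequence $2^j\omega_j$ is non-decreasing.

*Step 2: Polynomial spaces.* Partition $\mathcal X$ into cubes of side $1/m$. By Taylor's theorem, every $\nu\in\mathcal N$ is within uniform Euclidean distance $C\sqrt pL_hm^{-\ell}$ of a piecewise polynomial map of total degree less than $\ell$.

For $j<J$, let $m_j\geq1$ be the smallest power of two for which this bound is at most $2^j\omega_j\delta$. Let $\mathcal P_j$ and $\mathcal Q_j$ be the spaces of scalar piecewise polynomials on this partition, of total degree at most $\ell-1$ and $2\ell-2$, respectively. Both families are nested and decreasing in $j$. The dimension $N_j$ of the restriction of $\mathcal Q_j$ to the training set is at most $\min\{n,Cm_j^d\}$. Consequently,
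$$2^jN_j\le C\bigl(2^j+\omega_j^{-\beta}\Lambda(2^j)\bigr). \tag{4}$$

*Step 3: Recursive halving.* By Carathéodory's theorem, there is a probability measure $\sigma_0$ on at most $N_0$ training points that agrees with the empirical measure on $\mathcal Q_0$. We call it the measure of level $0$.

Given a measure $\sigma$ of level $j<J$, consider the polytope
$$\Bigl\{\sigma':\ 0\le\sigma'\le\sigma,\ \ \int q\,d\sigma'=\tfrac12\int q\,d\sigma\ \text{ for all }q\in\mathcal Q_j\Bigr\}.$$
It contains $\sigma/2$. Choose a vertex $\sigma'$, and let $\sigma'$ and $\sigma-\sigma'$ be the two children of $\sigma$. At a vertex, at most $N_j$ coordinates lie strictly between their bounds. Thus the children share at most $N_j$ atoms. By nestedness, every measure $\sigma$ of level $j\ge1$ satisfies
$$\int q\,d\sigma=2^{-j}\int q\,d\sigma_0\qquad(q\in\mathcal Q_{j-1}). \tag{5}$$

List the measures of level $J$ from left to right, and list the atoms of each in any order. This defines the points $x_t$ and weights $a_t$. For each $j$, the list consists of $2^j$ consecutive segments, one for each measure of level $j$. By (3), (4), and $\gamma-\eta\beta=\eta$, its length is at most
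$$N_0+\sum_{j<J}2^jN_j\le C\bigl(K+Z^{1+\beta}\Lambda\bigr).$$
If $\beta\ne1$, then $Z\le C$. If $\beta=1$, then $Z=J$. This proves the bound on the length.

Every $\nu\in\mathcal N$ is within $\omega_0\delta\le\delta/2$ of a map that $\sigma_0$ and the empirical measure integrate equally. Hence the bias is at most $\delta$.

*Step 4: Features.* In $L^2(\sigma_0)$, let $\mathcal V_0$ be the whole space, let $\mathcal V_j=\mathcal P_{j-1}$ for $j\in[J]$, and let $\mathcal V_{J+1}$ be the constants. For $0\le j\le J$, let the vector $e_j(x)$ list an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j+1}$. Define
$$w_t=a_t\bigl(2^j\sqrt{\omega_j}\,e_j(x_t)\bigr)_{j=0}^J .$$

Let $q$ be a unit vector in $\mathcal V_j\ominus\mathcal V_{j+1}$. Every measure $\sigma$ of level $j$ satisfies
$$\int q\,d\sigma=0,\qquad\int q^2d\sigma=\sigma(\mathcal X)=2^{-j}.$$
This follows from (5) for $j\geq1$ and is immediate for $j=0$. Complete segments of level $j$ therefore contribute nothing to $\sum_{i\le t}a_iq(x_i)$. The one incomplete segment contributes at most $\int|q|\,d\sigma\le2^{-j}$ in absolute value. It follows that $\|\sum_{i\le t}a_ie_j(x_i)\|\le2^{-j}$. Hence $\|s_t\|^2\le\sum_j\omega_j=1$, and $s_Q=0$.

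Now let $\nu\in\mathcal N$ satisfy $\sup\|\nu\|\le2(LD+G)=16K\delta$. On the support of $\sigma_0$, expand $\nu-\bar\nu=\sum_jA_je_j$ with matrices $A_j$. The norm $\|A_j\|_F$ is at most the $L^2(\sigma_0)$-distance from $\nu$ to $\mathcal V_{j+1}^p$. This distance is at most $2^j\omega_j\delta$, by Step 2 if $j<J$, and by $16K\le2^{J-1}$ if $j=J$. The block matrix $U=[2^{-j}\omega_j^{-1/2}A_j]_{j=0}^J$ then satisfies the identities in (1), and $\|U\|_F^2\le\sum_j\omega_j\delta^2=\delta^2$. ∎

## V. Proofs of Oracle Complexity

We first prove the upper bounds.

*Proof of Theorem 4.* Take the schedule of Proposition 3, and set
$$\lambda=\frac{\varepsilon}{4D^2},\qquad\frac1a=\frac{6LD^2}\varepsilon+16\Bigl(\frac{GD}\varepsilon\Bigr)^2 .$$
Replace entry $t$ by $\lceil a_t/a\rceil$ consecutive copies, dividing $a_t$ and $w_t$ equally among them. The new partial sums are convex combinations of the old ones, and the bias and imbalance do not change. The length grows by at most $1/a$.

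All weights are now at most $a$, and $\sqrt2La\le\lambda$. Theorem 1 gives
$$\operatorname{err}(\bar z)\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon{32}+\frac\varepsilon4<\varepsilon.\qquad∎$$

*Proof of Corollary 6.* Assumption 1 holds with $L=0$. Visit the indices $i_t\in[n]$ cyclically $T$ times, with
$$a_t=\frac1{nT},\qquad w_t=\frac2{\sqrt n}\Bigl(\mathbf e_{i_t}-\frac{\mathbf 1}n\Bigr),$$
where $\mathbf e_i$ is the $i$th standard basis vector of $\mathbb R^n$. After $m$ steps of a pass, $\|s_t\|^2=4m(n-m)/n^2\le1$. The bias is zero.

The matrix $U$ with columns $(\nu_i-\bar\nu)/(2\sqrt n\,T)$ satisfies (1) with $\delta_1=G/T$, where $\nu_i$ is the value of $\nu$ at sample $i$. Optimizing $\lambda$ in Theorem 1 bounds the error by $2GD\sqrt{1/(nT)+1/(2T^2)}$.

The lower bound follows from [4], [5]. It is also Theorem 5 with $d=\ell=1$ and large $L_h$. ∎

The lower bounds use two lemmas. The first provides smooth weights that vanish at given data queries.

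**Lemma 8.** *There is a training set of size $n$ and a constant $C_0\ge1$ with the following property. For every integer $0\le N\le n/2^{d+2}$ and every $X\subset\mathcal X$ with $|X|\le N$, there is a function $\varphi:\mathcal X\to[0,2]$ in $\mathcal H(\ell,C_0N^{\ell/d})$ that vanishes on $X$ and has empirical mean $1$. For $N=0$, we take $\varphi\equiv1$.*

*Proof.* We use a van der Corput construction. Write $i-1$ in base $2^d$, least significant digit first, and identify the digits with vectors $\iota_1,\iota_2,\ldots\in\{0,1\}^d$. Put $x^{(i)}=\sum_j2^{-j}\iota_j$. If $m$ is a power of two, each half-open dyadic cube of side $1/m$ corresponds to one residue of $i$ modulo $m^d$. It therefore contains at most $n/m^d+1$ training points.

For $N\ge1$, let $m$ be the smallest power of two with $m^d\ge2^{d+2}N$, and put $h=1/(4m)$. Convolve the indicator of $\{x\in\mathbb R^d:\operatorname{dist}_\infty(x,X)>h\}$ with a fixed smooth probability density rescaled to $[-h,h]^d$. The result takes values in $[0,1]$ and vanishes on $X$. Its derivatives of order $\ell$ are bounded by $Ch^{-\ell}=O(N^{\ell/d})$.

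The result equals $1$ at distance more than $2h$ from $X$. The remaining region meets at most $2^dN$ dyadic cubes, which contain at most $2^dN(n/m^d+1)\le n/2$ training points. Thus the empirical mean is at least $1/2$, and we divide by it. ∎

For orthonormal vectors $v_1,\dots,v_k$, put $v_0=0$ and $\xi_t=\langle v_t,\theta\rangle$ for $t\in[k]$. A *chain* is a family of links
$$R_t=\alpha_t(\xi)v_{t-1}+\alpha_t'(\xi)v_t,\qquad t\in[k],$$
with fixed scalar functions $\alpha_t,\alpha_t'$, such that $\xi_s=\dots=\xi_k=0$ implies $R_t=0$ for all $t>s$. All our hard instances have the form
$$V(x;\theta)=\sum_{t=1}^k\varphi_t(x)R_t , \tag{6}$$
with weights $\varphi_t$ from Lemma 8. In particular, $\bar V=\sum_tR_t$.

**Lemma 9.** *Fix a chain, a deterministic algorithm, and an integer $0\le N\le n/2^{d+2}$. Suppose $p\ge8k^2(N+1)$. One can choose the $\varphi_t$ and $v_t$ so that, on (6), the algorithm either makes at least $k(N+1)$ calls or returns $\hat\theta$ with $\langle v_k,\hat\theta\rangle=0$. Moreover, $\|v_1+\dots+v_t\|_\infty\le4\sqrt{k/p}$ for all $t$, and either one of the following can be arranged:*

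*(i) The $v_t$ are supported on prescribed disjoint blocks of size $\lfloor p/(2k)\rfloor$.*

*(ii) $\|v_t\|_\infty\le2/\sqrt p$ for all $t$.*

*Proof.* Divide the first $k(N+1)$ queries into $k$ rounds of $N+1$ queries. If the algorithm stops earlier, treat its output as one more query and pad the list.

When the last query of round $s$ arrives, and before answering it, make two choices. Choose $v_s$ orthogonal to $v_1,\dots,v_{s-1}$ and to all parameters queried so far. Choose $\varphi_s$ to vanish at the first $N$ data points of the round.

Every query in round $s$ then has $\xi_s=\dots=\xi_k=0$. Hence $\xi$ is known when the query is made, and the links $t>s$ vanish. For the first $N$ queries, link $s$ has weight zero. For the last query, it has already been chosen. So every answer agrees with the final instance (6).

It remains to control the coordinates of the $v_t$. Every subspace of $\mathbb R^b$ of codimension at most $b/2$ contains a unit vector with entries at most $\sqrt{2/b}$ in absolute value. Indeed, a vertex of its intersection with $[-1,1]^b$ has at least $b/2$ entries equal to $\pm1$, and we normalize it.

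For (i), apply this fact within the block, whose size is at least $\max\{4k(N+1),p/(4k)\}$. It gives $\|v_s\|_\infty\le\sqrt{8k/p}$.

For (ii), apply it on the coordinates where $v_1+\dots+v_{s-1}$ has absolute value at most $2\sqrt{k/p}$. There are at least $3p/4$ such coordinates, and there are at most $2k(N+1)\le p/4$ constraints. This gives $\|v_s\|_\infty\le2/\sqrt p$, and the bound on partial sums follows by induction. ∎

In the remaining proofs, we set
$$r=\frac D{8\sqrt k},\qquad\tau=\frac{2\varepsilon}{r^2},\qquad\theta^{[t]}=r(v_1+\dots+v_t).$$
Then $\tau=128k\varepsilon/D^2$, $\tau r=16\sqrt k\,\varepsilon/D$, and $\|\theta^{[t]}\|_\infty\le c/2$.

*Proof of Theorem 5.* Use Lemma 9(i), and put $\xi_0=r$. We describe three instances. In each, an output with $\xi_k=0$ has error at least $\tau r^2=2\varepsilon$.

*A convex instance.* Let
$$f(x;\theta)=\tau r\sum_t\varphi_t(x)\max\{\xi_{t-1}-\xi_t,0\},\qquad R_t=\tau r\,\mathbb 1\{\xi_{t-1}>\xi_t\}(v_{t-1}-v_t).$$
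Then $F(\theta^{[k]})=0$, while $\xi_k=0$ implies $F\ge\tau r^2$ by telescoping. The coefficient of each $v_t$ in $V$ lies in $[-2\tau r,2\tau r]$. Hence Assumption 1 holds if $G\ge4\tau r\sqrt k=64k\varepsilon/D$.

*A min-max instance.* Give the first $\lceil p/2\rceil$ coordinates to the minimizing player and the rest to the maximizing player. Place the odd blocks in the first group and the even blocks in the second. Let
$$f(x;\theta)=\tau\sum_t(-1)^t\varphi_t(x)\,\xi_{t-1}\xi_t,\qquad R_t=\tau(\xi_tv_{t-1}-\xi_{t-1}v_t).$$
This loss is affine in each player's variables, so $\Delta(x;\theta,u)=\langle V(x;u),\theta-u\rangle$. Since $\bar V(\theta^{[k]})=-\tau rv_k$, the choice $u=\theta^{[k]}$ gives error at least $\tau r^2$ when $\xi_k=0$.

In the basis $(v_t)$, the linear part of $V(x;\cdot)$ has two non-zero diagonals, with entries at most $2\tau$ in absolute value. Hence Assumption 1 holds if $L\ge4\tau=512k\varepsilon/D^2$.

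*Smoothness in the data.* On the hypercube, $|\xi_t|\le c\sqrt{p/(2k)}\le8r$ for $t\in[k]$. In both instances, each coordinate of $V(\cdot;\theta)$ is therefore a combination of at most two functions $\varphi_t$, with coefficients at most $8\tau r\cdot4\sqrt{k/p}$ in absolute value. Thus Assumption 2 holds if $1024\,C_0\,kN^{\ell/d}\le P$.

*Choice of parameters.* Given a real $k_*\in[1,K]$, take
$$k=\max\{1,\lfloor k_*/1024\rfloor\},\qquad N=\left\lfloor\min\left\{\frac n{2^{d+2}},\Bigl(\frac P{1024C_0k}\Bigr)^{d/\ell}\right\}\right\rfloor .$$
Since $k\le K/1024$, at least one of the two instances satisfies Assumption 1. It is the convex one if $L=0$, and the min-max one if $G=0$. Also $k(N+1)\le K+\Lambda\le\Gamma$, so Lemma 9 applies. The number of calls must be at least
$$k(N+1)=\Omega\Bigl(k_*\max\bigl\{1,\min\{n,(P/k_*)^{d/\ell}\}\bigr\}\Bigr).$$
Maximizing over $k_*$ gives $\Omega(K+\Lambda)$.

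*A single-sample instance.* If $(GD/\varepsilon)^2\ge1024$, let $k=\lfloor(GD/\varepsilon)^2/1024\rfloor$ and $N=0$. Take the classical loss $f=-\tau r\min_{t\in[k]}\xi_t$ of [4]. The oracle returns $-\tau rv_t$ for the first minimizing index $t$, which defines a chain. Assumption 1 holds because $2\tau r\le G$, and Assumption 2 is trivial. We have $F(\theta^{[k]})=-\tau r^2$, while $\xi_k=0$ implies $F\ge0$. This gives $\Omega((GD/\varepsilon)^2)$. If $(GD/\varepsilon)^2<1024$, that term is dominated by $K$. ∎

The last proof uses a chain whose total force is bounded, however many links are active.

*Proof of Theorem 7.* Use Lemma 9(ii). Define
$$M_0=r+\min_{t\in[k]}\xi_t,\qquad M_t=\min\{M_{t-1},\xi_t\},\qquad\pi_t=M_{t-1}-M_t,$$
and let $R_t=-\tau\pi_tv_t$. Then $\pi_t\ge0$ and $\sum_t\pi_t=M_0-M_k=r$. If $\xi_s=\dots=\xi_k=0$, then $M_s\le0$, so $\pi_t=0$ for $t>s$. Thus the links form a chain.

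Let primes denote the same quantities at a second point $\theta'$, and put $E_t=M_t-M_t'$. We have
$$\langle\pi-\pi',\xi-\xi'\rangle\overset{(a)}\le\sum_t(E_{t-1}-E_t)E_t\overset{(b)}=-\frac12\|\pi-\pi'\|^2 .$$
Here (a) holds because $\pi_t$ and $\xi_t-M_t$ are non-negative with product zero, and likewise at $\theta'$. Step (b) follows by telescoping, since $E_0=E_k$.

Hence $\bar V=-\tau\sum_t\pi_tv_t$ is monotone, and $\|\pi-\pi'\|\le2\min\{\|\theta-\theta'\|,r\}$. Since $0\le\varphi_t\le2$,
$$\|V(x;\theta)-V(x;\theta')\|\le4\tau\min\{\|\theta-\theta'\|,r\}.$$
Assumption 1 therefore holds if $512k\le LD^2/\varepsilon$ or $64\sqrt k\le GD/\varepsilon$. One of these is true whenever $k\le K'/2^{13}$, and $K\ge2^{14}$ ensures that $K'\ge2^{13}$.

Each coordinate of $V(\cdot;\theta)$ is a combination of the $\varphi_t$ whose coefficients have absolute sum at most $2\tau r/\sqrt p$. So Assumption 2 holds if $32C_0\sqrt k\,N^{\ell/d}\le P$.

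At $u=\theta^{[k-1]}+\theta^{[k]}\in\Theta$, we have $\xi=(2r,\dots,2r,r)$ and $\bar V(u)=-\tau rv_k$. An output with $\xi_k=0$ thus has error at least $\tau r^2=2\varepsilon$.

Finally, let $k_*$ attain the maximum in $\Lambda'$, and take
$$k=\max\{1,\lfloor k_*/2^{13}\rfloor\},\qquad N=\left\lfloor\min\left\{\frac n{2^{d+2}},\Bigl(\frac P{32C_0\sqrt k}\Bigr)^{d/\ell}\right\}\right\rfloor .$$
Then $k(N+1)\le K'+\Lambda'$, so Lemma 9 applies and gives the lower bound $k(N+1)=\Omega(\Lambda')$. ∎

## VI. Conclusion

We determined the deterministic oracle complexity of Lipschitz convex and smooth convex-concave ERM under the data smoothness assumption of [1]. Interpolating the full gradient adds the exponents of optimization and integration, whereas the optimal method pays only the larger of the two. The same method settles the deterministic subgradient complexity of Lipschitz finite sums.

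Several gaps remain. At $\ell=d$, our bounds can differ by a factor of $\log^2(2K)$. We have treated $d$ and $\ell$ as constants. The lower bounds require $p$ to be at least quadratic in the complexity, and cutting-plane methods can do better when $p$ is small. Lastly, BI-EG is not accelerated, so we do not claim that it is optimal on the subclass of smooth minimization problems.
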